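# Lower Bounds and Exact Rates for AMSGrad in Convex Minimization Over Unbounded Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

AMSGrad was introduced as a provably convergent repair of Adam. Its $\tilde O(T^{-1/2})$ guarantee for convex objectives requires a projection onto a bounded set, which standard implementations omit. We determine the rate of the method without this projection. Let $G$ bound the entries of the stochastic subgradients, let $\delta$ be the stabilizing constant in the denominator, and put $\kappa=1+G/\delta$. With step sizes $\alpha/\sqrt t$, the worst-case error on convex Lipschitz objectives is $T^{-\sqrt\kappa/(\kappa+1)}$, up to factors polynomial in the dimension and in $\log T$. Thus AMSGrad always converges, but its complexity is $\epsilon^{-(\sqrt\kappa+1/\sqrt\kappa)}$ rather than $\epsilon^{-2}$. The lower bound repeatedly sends the iterates far from the minimizer before activating large, uninformative subgradients. It needs only a deterministic oracle and dimension $O(\log^2T)$. The upper bound holds for the last iterate with high probability, allows momentum, and covers all matrix preconditioners with bounded spectrum and bounded variation. We also find the exact exponent for the step sizes $\alpha t^{-\theta}$, $0<\theta<1$, and the best exponent over all nonincreasing horizon-free schedules.

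## 1 Introduction

We study the problem $\min_{x\in\mathbb R^d}f(x)$ for a convex, possibly nonsmooth function $f$, under the following standard oracle model.

**Assumption 1 (Bounded Stochastic Oracle).** The convex function $f:\mathbb R^d\to\mathbb R$ has a minimizer $x^*$ with $\|x_1-x^*\|\le D$. At a query $x$, the oracle returns a fresh random vector $g$, whose law depends only on $x$, with $\mathbb E g\in\partial f(x)$ and $\|g\|_\infty\le G$.

Reddi, Kale and Kumar [1] showed that Adam [2] can fail on convex problems and proposed AMSGrad as a remedy. Given $\beta_1,\beta_2\in[0,1)$ and $\delta>0$, it starts from $m_0=v_0=\hat v_0=0$ and performs the entrywise updates

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\hat v_t&=\max\{\hat v_{t-1},v_t\}, & x_{t+1}&=x_t-\alpha_t\frac{m_t}{\delta+\sqrt{\hat v_t}}.
\end{aligned}\tag{1}
$$

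As in [1], we omit bias correction. We place $\delta$ where common implementations do.

The convex analyses of AMSGrad [1, 3] add a projection to (1). They need it because each increase of the denominator is charged at the current squared distance from $x^*$. Without a projection, this distance is controlled by the trajectory itself. To our knowledge, it has remained open whether (1) retains the rate $T^{-1/2}$ with a polynomial dependence on the dimension, or indeed any polynomial rate with such a dependence.

### 1.1 Contributions

Our starting point is an idea of Fazla, Kaya, Upadhyay and Hashemi [4], developed for non-convex problems with distance-dependent variance. They spend part of the initial gap on a gentle slope that forces a long journey, and activate the noisy part of the instance only at its end.

We show that the preconditioner of AMSGrad allows such a journey even when the objective is convex, the subgradients are bounded, and a minimizer is nearby. Coordinates with small denominators travel cheaply. Once they are far away, large oscillating subgradients multiply their denominators by nearly $\kappa$, and they return slowly. This delay gives other coordinates time to travel farther. The resulting loss is governed by

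$$
\kappa=1+\frac G\delta,\qquad \gamma=\frac{2\sqrt\kappa}{\kappa+1}\in(0,1),\qquad \chi(\theta)=\min\{\theta,\ \gamma(1-\theta)\}.
$$

- **Lower Bounds:** For all $\beta_1,\beta_2$ and all nonincreasing step sizes, AMSGrad can have error $\tilde\Omega\big((\sum_{t\le T}\alpha_t)^{-\gamma}\big)$ in polylogarithmic dimension. No averaging of the iterates helps.
- **Matching Upper Bounds:** With $\alpha_t=\alpha t^{-\theta}$, the last iterate has error $\tilde O(d^2T^{-\chi(\theta)})$, and the exponent is exact. The standard choice $\theta=1/2$ gives $\sqrt\kappa/(\kappa+1)$.
- **Step Sizes and Dimension:** The best horizon-free exponent is $2\sqrt\kappa/(1+\sqrt\kappa)^2$, so the standard schedule is suboptimal. The rate $\tilde O(T^{-1/2})$ does hold in each fixed dimension, but its worst-case prefactor is $e^{\Theta(d)}$.

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_H^2=\langle x,Hx\rangle$, and $f^*=f(x^*)$. The $j$th entry of $x$ is $x[j]$, and $\mathcal F_t$ is the history through the $t$th oracle response. Asymptotic notation treats $G,\delta,D,\beta_1,\beta_2$ and the step size parameters as fixed. A tilde hides logarithmic factors.

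## 2 Related Work

**Guarantees for Adam-type methods.** The regret bounds in [1, 3] assume a bounded feasible set. Results for smooth non-convex objectives [5, 6] and weakly convex objectives [7] measure stationarity. For convex objectives, converting stationarity into an optimality gap again requires a bound on the distance to a minimizer.

**Adaptive methods on unbounded domains.** For scalar AdaGrad step sizes, the bounded-domain assumption has been removed in smooth stochastic convex optimization [8, 9]. Coordinate-wise AdaGrad is analyzed for deterministic smooth and generalized smooth objectives in [8, 10, 11]. The recent stochastic lower bounds of [12] are one-dimensional, and the accompanying average-iterate bound assumes bounded iterates. Variable-metric Fejér arguments [13] pay the product of all metric increases, which for AMSGrad can be $\kappa^d$. This argument is the source of our fixed-dimension bound.

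**Lower bounds and anchoring.** In online learning, mirror descent with changing step sizes can have linear regret on unbounded domains [14]. Dual averaging and stabilization avoid this [15, 16]. Those lower bounds use a changing sequence of losses, whereas our subgradients must all come from one convex function. The travel-then-activate mechanism is taken from [4]. Realizing a prescribed trajectory by a maximum of affine functions is standard in convex interpolation [17].

**Proof techniques.** The number $\gamma$ is the classical Kantorovich constant: the smallest possible cosine between $g$ and $H^{-1}g$ when $H$ has condition number $\kappa$. Bounding the growth of a distance by the decrease of the objective appears in analyses of greedy approximation and AdaBoost [18, 19]. Our descent lemma uses a moving average as a comparator, following the last-iterate analyses of [20, 21].

## 3 Convex Lower Bounds without Projection

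Our lower bound depends on the step sizes essentially through their sum.

**Theorem 1 (Lower Bound for AMSGrad).** Fix $G,\delta,D,\bar\alpha>0$ and $\beta_1,\beta_2\in[0,1)$. There are $u_0,c,C>0$, depending only on these parameters, with the following property. Let $T\ge2$, let $\bar\alpha\ge\alpha_1\ge\dots\ge\alpha_T>0$, and put $\tau=3+\sum_{t\le T}\alpha_t$.

(a) For every $u\in(0,u_0]$, there is an instance satisfying Assumption 1, with a deterministic oracle and $d\le Cu^{-1}\ln\tau$, such that every $x$ in the affine hull of $x_1,\dots,x_T$ satisfies

$$
f(x)-f^*\ge\frac{c\,u^{18}}{\ln^8\tau}\,\tau^{-\gamma-Cu}.
$$

In particular, $u=u_0/\ln\tau$ gives error $\tilde\Omega(\tau^{-\gamma})$ in dimension $O(\ln^2\tau)$.

(b) There is a two-dimensional instance satisfying Assumption 1, with a deterministic oracle, such that $f(x_T)-f^*\ge c\,\alpha_{T-1}$.

Appendix A contains the proof. Part (b) is the familiar error caused by a single step. Part (a) is caused by travel.

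The construction in [4] has one travel coordinate and a multiplicative gate. Such a gate would destroy convexity, so we use pairs of coordinates $(y[j],y'[j])$ coupled by a multiple of $|y[j]-y'[j]|$. While a pair travels, its entries are equal and the oracle selects the zero subgradient of this term. When it arrives, the oracle selects an extreme subgradient. The pair then oscillates across the kink, which plays the role of noise and raises both denominators.

One such journey costs the algorithm only a constant factor. To change the exponent, we repeat it in rounds. With $\mu=\kappa^{-1/2}$, each round multiplies the positions of the pairs still travelling by $1+u$, multiplies the others by $1-\mu u$, and activates one new pair. When the gap has fallen by a factor $\epsilon$, the distance from $x^*$ has grown by a factor of about $\epsilon^{-(1-\gamma)/(2\gamma)}$. At that distance, convexity permits a very small useful slope.

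## 4 Let's Unpack the Preconditioner!

The upper bound uses little of the structure of (1). Consider the update

$$
x_{t+1}=x_t-\eta_tH_t^{-1}m_t,\qquad \eta_t=\eta t^{-\theta},\qquad 0<\theta<1,\tag{2}
$$

with $m_t$ as in (1).

**Assumption 2 (Bounded Spectrum and Variation).** The matrices $H_t$ are symmetric and $\mathcal F_t$-measurable. Almost surely, $I\preceq H_t\preceq\kappa I$ for $0\le t\le T$, and $\sum_{t=1}^T\|H_t-H_{t-1}\|\le V$.

AMSGrad corresponds to $H_t=I+\operatorname{diag}(\sqrt{\hat v_t})/\delta$ and $\eta=\alpha/\delta$. By monotonicity, we may take $V=d(\kappa-1)$. Adam without bias correction and with $\beta_2=1-1/T$ also qualifies, with $V=3d(\kappa-1)$, since each entry of $\sqrt{v_t}$ falls by at most $G/T$ per step.

The exponent comes from the inequality

$$
\|(I-\mu H)z\|\le(1-\mu)\|z\|_H\qquad\text{for } I\preceq H\preceq\kappa I,\quad \mu=\kappa^{-1/2}.\tag{3}
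$$

It holds because $h^{-1/2}-\mu h^{1/2}$ decreases from $1-\mu$ to $\mu-1$ on $[1,\kappa]$.

For motivation, take $x^*=0$, $f^*=0$ and the smooth flow $\dot x=-H^{-1}\nabla f$ in time $\tau$. Since $\|\dot x\|_H^2=-\dot f$, convexity and (3) give

$$
\tfrac{d}{d\tau}\tfrac12\|x\|^2\le-\mu f+(1-\mu)\|x\|\sqrt{-\dot f}.
$$

Travel away from $x^*$ must therefore be paid for by descent. By Young's inequality, $\Phi=\frac12\|x\|^2+\frac{1+\mu^2}2\tau f$ satisfies $\dot\Phi\le(1-\gamma)\Phi/\tau$, so $f=O(\tau^{-\gamma})$.

Stochastic subgradient steps satisfy no such descent identity. Moreover, losing a constant factor in a substitute for it would change the exponent. Lemma 2 in Appendix B recovers the required descent, with constant $1-o(1)$, on intervals where the preconditioner varies little.

## 5 Convex Upper Bounds without Projection

### 5.1 Convergence under Bounded Variation

**Theorem 2 (Last-Iterate Convergence).** Let Assumptions 1 and 2 hold, let $p\in(0,1)$, and put $\Lambda=\ln(eT/p)$. With probability at least $1-p$, the method (2) satisfies

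$$
f(x_T)-f^*\le C\left[\frac{D^2}{\eta}\,T^{-\gamma(1-\theta)}+\eta\,dG^2(V+\Lambda)\Lambda^3\,T^{-\chi(\theta)}\right],\tag{4}
$$

where $C$ depends only on $\kappa,\beta_1,\theta$.

The proof is given in Appendix B.1. Integrating over $p$ gives the corresponding bound in expectation.

### 5.2 Exact Exponents and Optimal Step Sizes

Fix an infinite step size schedule. Call $a$ an *attainable exponent* if there are $C,k$ such that AMSGrad satisfies $\mathbb E f(x_T)-f^*\le Cd^kT^{-a}$ for all $T$, all $d$, and all instances obeying Assumption 1.

**Theorem 3 (Exact Exponent of AMSGrad).** For $\alpha_t=\alpha t^{-\theta}$ with $0<\theta<1$, the supremum of the attainable exponents is $\chi(\theta)$. Over all positive nonincreasing schedules, the supremum is

$$
\theta^*=\frac{\gamma}{1+\gamma}=\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2},
$$

and the schedule $\alpha t^{-\theta^*}$ achieves it up to logarithmic factors.

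The proof is given in Appendix B.2. For $G=3\delta$, the standard schedule has exponent $2/5$ and the best schedule has exponent $4/9$. For $G=1$ and $\delta=10^{-8}$, the standard schedule has exponent about $10^{-4}$.

### 5.3 The Price of the Classical Rate

**Theorem 4 (Convergence in Fixed Dimension).** For AMSGrad, (4) also holds with $\gamma$ replaced by $1$, including in $\chi$, and with $C$ replaced by $C\kappa^d$. For $\theta=1/2$, this gives error $e^{O(d)}\tilde O(T^{-1/2})$, and the factor $e^{O(d)}$ cannot be replaced by $e^{o(d)}$.

The proof is given in Appendix B.3.

**Remark (Anchoring).** The loss can be removed by a Halpern-type anchor, like the one used in [4]. For $\beta_1=0$, add the term $(I-H_t^{-1}H_{t-1})(x_1-x_t)$ to (2). The resulting iterates are $x_{t+1}=x_1-H_t^{-1}\sum_{s\le t}\eta_sg_s$. This is dual averaging, and its known analysis [15, 16] gives the rate $\tilde O(T^{-1/2})$ for the weighted average when $\theta=1/2$ and $H_t$ is nondecreasing.

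## 6 Conclusion

The projection in the convex theory of AMSGrad affects the rate itself. Without it, the method converges with an exponent determined by $G/\delta$, and repeated forced travel attains that exponent. These are worst-case statements: the hard instances depend on the horizon and choose subgradients at kinks adversarially. We have not optimized the logarithmic factors or the polynomial dependence on $d$.

## Appendix A. Proofs of the Lower Bounds in Section 3

Dividing $f$, the oracle and $\delta$ by $\delta$ leaves the iterates unchanged. We therefore assume $\delta=1$ and $\kappa=1+G$. Constants $c,C$, and those in $\asymp$, depend only on the fixed parameters of Theorem 1.

### A.1 The Idealized Trajectory

Put $\mu=\kappa^{-1/2}$, $\hat G=(1-u)G$ and $M=1+\hat G$. Define

$$
r=\sqrt{(1+u)(1-\mu u)},\qquad q=\sqrt{\frac{1-\mu u}{1+u}},\qquad S=\frac{u(M\mu-q^2)}{1-q^2},
$$

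$$
\phi_0=(1-\mu u)(1-u/S),\qquad \phi=(1-u^2)\phi_0.
$$

Taylor expansion gives

$$
S=\frac{1-\mu}{\mu(1+\mu)}+O(u),\qquad \ln r^2=(1-\mu)u+O(u^2),\qquad \ln\frac1\phi=\frac{2\mu u}{1-\mu}+O(u^2).
$$

For small $u_0$, we thus have $u<S$, $r>1>rq$, $r^2/\phi\le2$, $1-\phi_0\asymp1-\phi\asymp u$, and

$$
\frac{\ln(1/\phi)}{\ln(r^2/\phi)}=\gamma+O(u).\tag{5}
$$

Set

$$
K=1+\left\lceil\frac{\ln\tau}{\ln(r^2/\phi)}\right\rceil,\qquad \varepsilon=c_0u^{10}K^{-8}.
$$

The small constant $c_0$ is chosen last. The constants in the intermediate estimates do not depend on it.

In $\ell^2(\mathbb Z)$, let $X_k[j]=\rho\,r^kq^{|j-k|}$, where $\rho$ is chosen so that $\|X_0\|=D/2$. Then $\rho^2\asymp u$. Let $W_k$ be diagonal, with entries $M$ for $j\le k$ and $1$ for $j>k$. Define

$$
A_k=A_0(r^2/\phi)^k,\qquad \nu_k=\frac{W_k(X_k-X_{k+1})}{A_k},\qquad B=\frac{\rho^2S}{A_0},
$$

$$
F_k=B\phi^k\,\frac{1-\phi_0}{1-\phi},\qquad L_k(X)=F_k+\langle\nu_k,X-X_k\rangle.
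$$

Choose $A_0$ so that $F_0=\varepsilon$. Then $A_0\asymp u/\varepsilon$, and we may assume $A_0\ge\max\{1,8\bar\alpha\}$.

The restrictions of $X_0,\dots,X_K$ to $\{j\le0\}$ are proportional, and so are their restrictions to $\{j\ge K\}$. Each of $W_0,\dots,W_{K-1}$ is scalar on each of these tails. We replace each tail by its coordinate along the common positive unit vector. This preserves inner products and places all these vectors in $\mathbb R^{K+1}$, indexed by $0,\dots,K$.

**Lemma 1.** Let $0\le l<K$ and $0\le j,k\le K$.

1. If $k\in\{l,l+1\}$, then $L_l(X_k)=F_k$. Otherwise, $L_l(X_k)\le F_k-cu^3F_{\min\{k,l\}}$. Also $L_l(0)\le-cuF_l$.
2. $\|\nu_l\|\asymp F_lr^{-l}$ and $A_l\|\nu_l\|\asymp ur^l$. Hence $A_l\|\nu_l\|^2\asymp uF_l$.
3. $|\nu_l[j]|\le C\varepsilon r^{-j}$, $A_l|\nu_l[j]|\le Cr^j$, and $\nu_l[K]<0$.

*Proof.* Since $rq=1-\mu u$ and $r/q=1+u$,

$$
A_l\nu_l[j]=\begin{cases}M\mu u\,X_l[j],&j\le l,\\-u\,X_l[j],&j>l.\end{cases}\tag{6}
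$$

Summing geometric series in $\ell^2(\mathbb Z)$ gives

$$
\frac{\langle\nu_l,X_{l+m}\rangle}{B\phi^l}=\begin{cases}(1-\mu u)^m(1-um/S),&m\ge0,\\(1+u)^{-|m|}(1+M\mu u|m|/S),&m<0.\end{cases}
$$

This is at most $\phi_0^m$, with equality for $m=0,1$. For $m\ge0$, this is Bernoulli's inequality. For $m<0$, use Bernoulli's inequality and the identity $q^2(S-u)=S-M\mu u$, which gives

$$
\phi_0\,\frac{1+M\mu u/S}{1+u}=1-(M\mu u/S)^2\le1.
$$

The cases $m=0,1$ give the equalities in part 1. For $m\ge2$ and $n\ge1$, we obtain

$$
F_{l+m}-L_l(X_{l+m})\ge B\phi^l(1-\phi_0)\sum_{i=0}^{m-1}(\phi_0^i-\phi^i)\ge cu^3F_l,
$$

$$
F_{l-n}-L_l(X_{l-n})\ge B\phi^l(1-\phi_0)\sum_{i=1}^{n}(\phi^{-i}-\phi_0^{-i})\ge cu^3F_{l-n},
$$

by keeping the terms $i=1$ and $i=n$, respectively. Also $L_l(0)=-B\phi^l(\phi_0-\phi)/(1-\phi)\le-cuF_l$.

Part 2 follows from (6) and $\|X_l\|=r^lD/2$. For part 3, note that $0<X_l[j]\le Cr^lq^{|j-l|}$, including at the two tail coordinates. Since $r>1>rq$, we have $r^lq^{|j-l|}\le r^j$ and $r^{-l}q^{|j-l|}\le r^{-j}$. Now apply (6). ∎

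### A.2 Proof of Theorem 1

**Step 1: The instance and a prescribed run.** Write $x=(y,y',w)\in\mathbb R^{K+1}\times\mathbb R^{K+1}\times\mathbb R$, and put $\bar y=(y+y')/2$ and $z=(y-y')/2$. For offsets $b_k$ chosen below, let $\ell_k=L_k+b_k$ and

$$
f(x)=2\max\Big\{\ell_0(\bar y),\dots,\ell_{K-1}(\bar y),\ \frac{F_K}{D}|w|\Big\}+2\hat G\|z\|_1.\tag{7}
$$

Start from $x_1=(X_0,X_0,D/2)$, so that $\|x_1\|\le D$. Every subgradient of $f$ has entries at most $\hat G+C\varepsilon\le G$ in absolute value.

Extend the schedule by $\alpha_t=\alpha_T$ for $t>T$, and let $a_t=\sum_{s<t}\alpha_s$. For $0\le k<K$, *round $k$* consists of the times with

$$
\sum_{l<k}A_l\le a_t<\sum_{l\le k}A_l.
$$

Let $t_k$ be its first time, and let $k(t)$ be the round containing $t$. The steps in round $k$ sum to $A_k$ up to an error $\bar\alpha$. Since $A_{K-1}\ge\tau$, the rounds cover all $t\le T$.

At a time $t$ in round $k$, we feed AMSGrad the vector

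$$
g_t=(\nu_{i_t}+\hat G\sigma_t,\ \nu_{i_t}-\hat G\sigma_t,\ 0).
$$

Here $i_t\in\{k-1,k\}$ maximizes $\ell_i(\bar y_t)$, with ties resolved toward $k$, and $i_t=0$ in round $0$. For $j\le k$, we set $\sigma_t[j]=1$ if $z_t[j]\ge0$ and $\sigma_t[j]=-1$ otherwise. For $j>k$, we set $\sigma_t[j]=0$. In the latter case $z_t[j]=0$ by symmetry, so $\sigma_t$ is always a subgradient of $\|\cdot\|_1$ at $z_t$.

When round $k\ge1$ begins, choose $b_k-b_{k-1}$ so that

$$
(\ell_k-\ell_{k-1})(\bar y_{t_k})=-2\omega\|\nu_k-\nu_{k-1}\|,\qquad \omega=C_1K^2\sqrt\varepsilon,\tag{8}
$$

where $C_1$ is the constant from Step 2. Only differences of offsets affect the run, so at the end we normalize $b_{K-1}=0$. It remains to show that $g_t\in\partial f(x_t)$ and that $0$ minimizes $f$.

**Step 2: Removing momentum and oscillations.** We claim that, for any choices $i_s\in\{k(s)-1,k(s)\}$,

$$
\Big\|\bar y_t-X_0+\sum_{s<t}\alpha_sW_{k(s)}^{-1}\nu_{i_s}\Big\|\le\omega.\tag{9}
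$$

In particular, $C_1$ does not depend on the offsets.

Fix $j$, and let $\varepsilon_j=C\varepsilon r^{-j}\le\hat G/2$ be the bound on $|\nu_l[j]|$ from Lemma 1. Let $h_s,h'_s$ be the denominators for $y[j],y'[j]$. Let $n_s$ and $\varsigma_s$ be the $\beta_1$-moving averages of $\nu_{i_s}[j]$ and $\sigma_s[j]$. Writing $\Delta$ for the increment of entry $j$ at time $s$, we have

$$
h_s\Delta y=-\alpha_s(n_s+\hat G\varsigma_s),\qquad h'_s\Delta y'=-\alpha_s(n_s-\hat G\varsigma_s).\tag{10}
$$

Adding these equations gives

$$
\Delta\bar y=-\frac{\alpha_sn_s}{\bar h_s}-\pi_s\Delta z,\qquad \bar h_s=\frac{h_s+h'_s}2,\qquad \pi_s=\frac{h_s-h'_s}{h_s+h'_s}.\tag{11}
$$

*The denominators.* Before round $j$, and always if $j=K$, we have $h_s=h'_s\in[1,1+\varepsilon_j]$. From round $j$ onward, both gradient entries have magnitude within $\varepsilon_j$ of $\hat G$. After $n\ge1$ such steps,

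$$
M-\varepsilon_j-G\beta_2^n\le h_s,h'_s\le M+\varepsilon_j.\tag{12}
$$

Moreover, $\sqrt{v_s}$ is a weighted Euclidean norm of the past gradient magnitudes, with weights summing to at most one. The triangle inequality therefore gives $|h_s-h'_s|\le2\varepsilon_j$ at all times.

*The oscillation.* Choose $n_1\ge1$ with $\beta_1^{n_1}\le1/4$. After $n_1$ consecutive signs $+1$, we have $\varsigma_s\ge1/2$, and (10) gives $\Delta z\le0$. The symmetric statement holds for signs $-1$. Since $|\Delta z|\le\bar\alpha G$, it follows that $|z_s[j]|\le n_1\bar\alpha G$.

We have $|\pi_s|\le C\varepsilon$ always, and $\pi_s=0$ before round $j$. By (12), $O(\ln(1/\varepsilon))$ steps after $t_j$ both denominators lie in an interval of length $C\varepsilon$, where they remain and are monotone. Thus $(\pi_s)$ has total variation at most $C\varepsilon\ln(1/\varepsilon)$. Summation by parts gives $|\sum_{s<t}\pi_s\Delta z|\le C\sqrt\varepsilon$.

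*The momentum.* We have $\nu_{i_s}[j]-n_s=\frac{\beta_1}{1-\beta_1}(n_s-n_{s-1})$, and $\alpha_s/\bar h_s$ is nonincreasing. By summation by parts, replacing $n_s$ by $\nu_{i_s}[j]$ in the sum of (11) costs at most $C\varepsilon$.

Finally, Lemma 1(3) and $A_k\le2A_{k-1}$ give $\sum_s\alpha_s|\nu_{i_s}[j]|\le CKr^j$. By the denominator bounds, replacing $\bar h_s$ by the $j$th entry of $W_{k(s)}$ costs at most

$$
CKr^j\varepsilon_j+C\varepsilon\sum_{n\ge1}\beta_2^n\le CK\varepsilon.
$$

Summing these errors over $j$ proves (9).

**Step 3: The run follows the idealized trajectory.** Fix $1\le k<K$. Since $W_k^{-1}\nu_k=(X_k-X_{k+1})/A_k$, Lemma 1 gives

$$
-\langle\nu_k-\nu_{k-1},W_k^{-1}\nu_k\rangle=\frac{F_{k+1}-L_{k-1}(X_{k+1})}{A_k}\ge cu^2\|\nu_k\|^2.
$$

Replacing $W_k^{-1}\nu_k$ by $W_k^{-1}\nu_{k-1}$ increases the left side by $\|\nu_k-\nu_{k-1}\|^2_{W_k^{-1}}$. So, by (8) and (9), every time $t$ in round $k$ satisfies

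$$
(\ell_k-\ell_{k-1})(\bar y_t)\ge-C\omega\|\nu_k\|+cu^2\|\nu_k\|^2(a_t-a_{t_k}).
$$

Consequently, $i_t=k$ outside an initial stretch of the round whose steps sum to at most

$$
\vartheta_k=\frac{C\omega}{u^2\|\nu_k\|}\le\frac{C\omega}{u^3}A_k.\tag{13}
$$

Here one boundary step is absorbed using $\|\nu_k\|\le C\omega$.

Now sum over rounds in (9). Round $l$ contributes an error of at most $C\|\nu_l\|(\vartheta_l+\bar\alpha)\le C\omega/u^2$. Put $\omega'=CK\omega/u^2$. Throughout round $k$, the point $\bar y_t$ is within $\omega'$ of the segment $[X_k,X_{k+1}]$, and $\|\bar y_{t_k}-X_k\|\le\omega'$.

Since $L_k(X_k)=L_{k-1}(X_k)$, equation (8) gives $|b_k-b_{k-1}|\le C\omega'F_k$. Using $b_{K-1}=0$ and our choice of $\varepsilon$, we get

$$
|b_k|\le CK\omega'F_k,\qquad K\omega'\le C\sqrt{c_0}\,u^3,\qquad \omega\le C\sqrt{c_0}\,u^5.\tag{14}
$$

**Step 4: The prescribed vectors are subgradients.** Let $t$ be in round $k$. We compare $\ell_k(\bar y_t)$ with each term of the maximum in (7) other than $\ell_{k-1}$ and $\ell_k$.

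If $|l-k|\ge2$, Lemma 1 gives $L_k-L_l\ge cu^3F_{\min\{k,l\}}$ on $[X_k,X_{k+1}]$. The offsets and the tracking error change this by at most $CK\omega'F_{\min\{k,l\}}$. By (14), $\ell_l(\bar y_t)\le\ell_k(\bar y_t)$ when $c_0$ is small.

If $l=k+1<K$, then (8) and (9) give

$$
(\ell_{k+1}-\ell_k)(\bar y_t)\le\sum_{s=t}^{t_{k+1}-1}\alpha_s\langle\nu_{k+1}-\nu_k,W_k^{-1}\nu_{i_s}\rangle.
$$

When $i_s=k$, the inner product equals $(L_{k+1}(X_k)-F_k)/A_k\le-cu^2\|\nu_k\|^2$. If some term has $i_s=k-1$, then $t$ lies in the initial stretch of the round. In that case the sum is at most $(C\vartheta_k-cu^2A_k/2)\|\nu_k\|^2$, which is nonpositive by (13) and (14).

Lastly, $w_t=D/2$, so the final term of the maximum equals $F_K/2$. On the other hand, $\ell_k(\bar y_t)\ge F_{k+1}-CK\omega'F_k>F_K/2$.

Thus $\ell_{i_t}$ attains the maximum in (7), and $g_t\in\partial f(x_t)$. The coordinate $\bar y_t[K]$ increases strictly, because $\nu_l[K]<0$ for every $l$. The iterates are therefore distinct, and $x_t\mapsto g_t$ extends to a deterministic subgradient oracle.

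**Step 5: The gap.** By Lemma 1 and (14), $\ell_k(0)\le0$ for every $k$. Hence $f(0)=0=f^*$, and Assumption 1 holds with $x^*=0$. Every point in the affine hull of the iterates has $w=D/2$, so by (5) its gap is at least

$$
F_K=\varepsilon\phi^K\ge c\,u^{10}K^{-8}\tau^{-\gamma-Cu}.
$$

Since $d=2K+3$ and $K\le Cu^{-1}\ln\tau$, part (a) follows.

For part (b), let $f(w,w')=G|w|+\iota|w'|$ with $\iota=\min\{G,D/(2\tau)\}$, and start from $(0,D)$. The second coordinate stays positive and decreases strictly, so the iterates are distinct. Return $(0,\iota)$ before time $T-1$, and $(G,\iota)$ at time $T-1$. Then $f(x_T)\ge(1-\beta_1)G^2\alpha_{T-1}/\kappa$. ∎

## Appendix B. Proofs of the Upper Bounds in Section 5

### B.1 Proof of Theorem 2

Let $\Gamma=G\sqrt d$. Measure $x$ in units of $\eta\Gamma$ and $f$ in units of $\eta\Gamma^2$. After translating, we may assume that $\eta_t=t^{-\theta}$, $\|g_t\|\le1$, $x^*=0$ and $f^*=0$. The function $f$ is $1$-Lipschitz, since it has a subgradient of norm at most one at every point.

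Write $f_t=f(x_t)$, $\bar g_t=\mathbb E[g_t\mid\mathcal F_{t-1}]$ and $\xi_t=\bar g_t-g_t$. Set

$$
\zeta=c_1/\Lambda,\qquad \tau_s=s\eta_s,\qquad \varepsilon_s=\eta_s\Lambda/\zeta.
$$

Constants $C$ depend only on $\kappa,\beta_1,\theta$. The constant $c_1$ is small enough that each quantity $C\zeta$ below is at most $1/2$. It enters the other constants only in the final step.

**Calm intervals.** For $1\le s<t\le T$, call $(s,t)$ *short* if $t-s\le\zeta s$. Call it *calm* if, in addition,

$$
\sum_{k=s}^{t-2}\|H_k-H_{k-1}\|\le\zeta.
$$

Subintervals of calm intervals are calm.

For each short pair, put $M_k=(\eta_s/\eta_k)H_{k-1}$ for $s\le k<t$, and $M_t=M_{t-1}$. Define

$$
r_k=\big(1+\zeta\min\{k-s,t-k\}\big)\prod_{i=s}^{k-1}\big(1+\|M_{i+1}-M_i\|\big),
$$

$$
w_s=z_s=x_s,\qquad w_{k+1}=w_k-\eta_sM_k^{-1}g_k,\qquad z_{k+1}=z_k+\frac{w_k-z_k}{r_k}.
$$

The quantities $M_k,r_k,w_k,z_{k+1}$ are $\mathcal F_{k-1}$-measurable, and $I\preceq M_k\preceq2\kappa I$.

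If the pair is calm, then $\sum_k\|M_{k+1}-M_k\|\le C\zeta$, so the product in $r_k$ is at most $2$. Moreover,

$$
\|w_k-x_k\|\le C\eta_s\qquad(s\le k\le t).\tag{15}
$$

Indeed,

$$
w_k-x_k=\sum_{i=s}^{k-1}\eta_i(H_i^{-1}-H_{i-1}^{-1})m_i-\frac{\beta_1\eta_s}{1-\beta_1}\sum_{i=s}^{k-1}M_i^{-1}(m_i-m_{i-1}).
$$

The first term has norm at most $(\zeta+1)\eta_s$. The second has norm at most $C\eta_s$, by summation by parts.

**Concentration.** For predictable vectors $a_k$ and fixed $\vartheta>0$, Hoeffding's lemma and $\|\xi_k\|\le2$ imply that

$$
\sum_k\langle\xi_k,a_k\rangle\le\vartheta\sum_k\|a_k\|^2+4\Lambda/\vartheta
$$

with probability at least $1-e^{-2\Lambda}$. Apply this twice to each short pair. By a union bound, with probability at least $1-p$, all short pairs satisfy

$$
\sum_{k=s}^{t-1}\langle\xi_k,z_{k+1}-z_k\rangle\le\frac\zeta{\eta_s}\sum_{k=s}^{t-1}\|z_{k+1}-z_k\|^2+4\varepsilon_s,\tag{16}
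$$

$$
\eta_s\sum_{k=s}^{t-1}\langle\xi_k,w_k\rangle\le\frac\zeta s\sum_{k=s}^{t-1}\|w_k\|^2+4\tau_s\varepsilon_s.\tag{17}
$$

The rest of the proof is deterministic on this event.

**Lemma 2 (Sharp Descent).** Every calm pair satisfies

$$
f_t+(1-C\zeta)\frac{\|x_t-x_s\|^2_{H_{s-1}}}{(t-s)\eta_s}\le f_s+C\varepsilon_s.
$$

*Proof.* Write $\eta=\eta_s$ and $u_k=w_k-z_k$, so that

$$
u_{k+1}=(1-1/r_k)u_k-\eta M_k^{-1}g_k.
$$

Since $r_{k+1}\ge r_k-2\zeta\ge r_k-1/2$, induction gives $\|u_k\|\le2\eta r_k$. Hence $\|u_{k+1}-u_k\|\le3\eta$ and $\|u_t\|\le4\eta$. Expanding the square gives the two bounds

$$
\|u_{k+1}\|_{M_k}^2\le(1-2/r_k)\|u_k\|_{M_k}^2-2\eta\langle g_k,u_k\rangle+C\eta^2,
$$

$$
\|u_{k+1}\|_{M_k}^2\le2\|u_k\|_{M_k}^2+C\eta^2.
$$

Put $J_k=\|u_k\|_{M_k}^2/(2\eta r_k)$ and $q_k=\|z_{k+1}-z_k\|_{M_k}^2/\eta=2J_k/r_k$. We have $M_{k+1}\preceq(1+\|M_{k+1}-M_k\|)M_k$, and the product in $r_k$ cancels this factor. Therefore

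$$
J_{k+1}\le\Big(1+\frac{4\zeta}{r_k}\Big)\frac{\|u_{k+1}\|_{M_k}^2}{2\eta r_k}\le J_k-(1-4\zeta)q_k-\frac{\langle g_k,u_k\rangle}{r_k}+\frac{C\eta}{r_k}.
$$

Convexity and (15) give

$$
f(z_{k+1})\le f(z_k)+\frac{f(w_k)-f(z_k)}{r_k}\le f(z_k)+\frac{\langle\bar g_k,u_k\rangle}{r_k}+\frac{C\eta}{r_k}.
$$

Add the last two displays and sum over $k$. Using $J_s=0$, $J_t\ge0$, $\sum_k1/r_k\le C\Lambda/\zeta$ and (16), we obtain

$$
f(z_t)+(1-5\zeta)\sum_kq_k\le f_s+C\varepsilon_s.
$$

Since $M_k\succeq(1-C\zeta)H_{s-1}$, Cauchy–Schwarz gives

$$
\sum_kq_k\ge(1-C\zeta)\frac{\|z_t-x_s\|^2_{H_{s-1}}}{(t-s)\eta}.
$$

Finally, $\|z_t-x_t\|\le C\eta$. Thus $f_t\le f(z_t)+C\eta$ and

$$
\|x_t-x_s\|^2_{H_{s-1}}\le(1+\zeta)\|z_t-x_s\|^2_{H_{s-1}}+C\eta^2/\zeta.
$$

Substituting these bounds proves the lemma. ∎

**Distance over a calm interval.** Fix a calm pair and abbreviate

$$
H=H_{s-1},\qquad h=\frac{t-s}s\le\zeta,\qquad R=\|x_s\|,\qquad \Delta_k=w_k-x_s.
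$$

Note that $(t-s)\eta_s=h\tau_s$. Lemma 2 on $(k,t)$ gives $f_k\ge f_t-C\varepsilon_s$ for $s\le k\le t$. Let

$$
Q=\tau_s(f_s-f_t+C_2\varepsilon_s),
$$

with $C_2$ sufficiently large. Then $Q\ge0$. Lemma 2 on $(s,k)$, together with (15) and $\eta_s^2/\zeta\le h\tau_s\varepsilon_s$, gives

$$
\|\Delta_k\|_H^2\le(1+C\zeta)hQ\qquad(s\le k\le t).\tag{18}
$$

We collect the lower-order terms in

$$
\mathcal R=\zeta(Q+hR^2)+\tau_s\varepsilon_s.
$$

By (18), both $\|\Delta_k\|^2$ and $\zeta R\|\Delta_k\|$ are at most $C\mathcal R$. So is the right side of (17). Convexity and (15) therefore give

$$
h\tau_sf_t\le\eta_s\sum_{k=s}^{t-1}\langle g_k,w_k\rangle+C\mathcal R\le\frac12\sum_{k=s}^{t-1}\big(\|w_k\|_{M_k}^2-\|w_{k+1}\|_{M_k}^2\big)+C\mathcal R.
$$

For symmetric $M$, let

$$
\psi_k(M)=\langle w_k,Mw_k\rangle-\langle x_s,Mx_s\rangle=\langle M\Delta_k,\,2x_s+\Delta_k\rangle.
$$

The last sum equals

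$$
-\psi_t(M_{t-1})+\sum_{k=s+1}^{t-1}\psi_k(M_k-M_{k-1}).
$$

The matrices $M_k$ have total variation at most $C\zeta$, so this is at most $-\psi_t(H)+C\mathcal R$. We conclude that

$$
\tfrac12\psi_t(H)+h\tau_sf_t\le C\mathcal R.\tag{19}
$$

Since $\langle H\Delta_t,x_s\rangle\le\frac12\psi_t(H)$, inequalities (3), (18) and (19) yield

$$
\begin{aligned}
\langle\Delta_t,x_s\rangle&=\mu\langle H\Delta_t,x_s\rangle+\langle(I-\mu H)\Delta_t,x_s\rangle\\
&\le-\mu h\tau_sf_t+(1-\mu)R\sqrt{hQ}+C\mathcal R.
\end{aligned}
$$

Replacing $w_t$ by $x_t$ changes its squared Euclidean norm, or its squared $H$-norm, by at most $C\mathcal R$. This follows from (15), $1/s\le h$ and

$$
\eta_s\|w_t\|\le(\zeta/s)\|w_t\|^2+\tau_s\varepsilon_s.
$$

Hence

$$
\tfrac12\|x_t\|^2+\mu h\tau_sf_t\le\tfrac12R^2+(1-\mu)R\sqrt{hQ}+C_3\mathcal R.\tag{20}
$$

**The potential.** Put

$$
\lambda_0=\frac{1+\mu^2}{2(1-\theta)},\qquad \lambda=\lambda_0+C_3\zeta,\qquad \Phi_s=\tfrac12\|x_s\|^2+\lambda\tau_sf_s.
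$$

The choice of $\lambda_0$ makes the following three expressions equal:

$$
b:=(1-\theta)(1-\gamma)=\frac{(1-\mu)^2}{2\lambda_0}=1-\theta-\frac\mu{\lambda_0}.
$$

Young's inequality gives $(1-\mu)R\sqrt{hQ}\le\lambda_0Q+bhR^2/2$. Substitute this into (20) and use $\tau_t\le(1+(1-\theta)h)\tau_s$:

$$
\Phi_t\le\big(1+(b+C\zeta)h\big)\tfrac12R^2+\lambda\tau_sf_s+\big(\lambda(1-\theta)-\mu\big)h\tau_sf_t+C\tau_s\varepsilon_s.
$$

Here $0\le\lambda(1-\theta)-\mu\le\lambda(b+C\zeta)$ and $f_t\le f_s+C\varepsilon_s$. Since $h\le(1+\zeta)\ln(1+h)$, it follows that

$$
\Phi_t\le(t/s)^{b+C\zeta}\,\Phi_s+Cs^{1-2\theta}\Lambda/\zeta.\tag{21}
$$

**Summing over intervals.** Let $s_0=\lceil2/\zeta\rceil$. For $s\le s_0$, we have $f_s\le\|x_s\|\le\|x_1\|+s_0$, and hence $\Phi_s\le C(\|x_1\|^2+\Lambda^2)$.

If $T>s_0$, split $[s_0,T]$ greedily into maximal calm intervals. This is possible because $(s,s+1)$ is calm for $s\ge s_0$. Each interval except the last satisfies either $t\ge(1+\zeta/2)s$ or $\sum_{k=s}^{t-1}\|H_k-H_{k-1}\|>\zeta$. There are therefore at most $C(V+\Lambda)/\zeta$ intervals.

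Iterate (21) and use $T^{C\zeta}\le e$. In both cases, we obtain

$$
\Phi_T\le CT^b\|x_1\|^2+C(V+\Lambda)\Lambda^3\max\{T^b,T^{1-2\theta}\}.
$$

Since $f_T\le\Phi_T/(\lambda T^{1-\theta})$, restoring the units gives (4). ∎

### B.2 Proof of Theorem 3

Theorem 2 with $V=d(\kappa-1)$ shows that every $a<\chi(\theta)$ is attainable. Conversely, Theorem 1(b) forces $a\le\theta$. Theorem 1(a), with $\tau\asymp T^{1-\theta}$ and $d=O(\ln^2T)$, forces $a\le\gamma(1-\theta)$.

Now suppose that $a\in(0,1)$ is attainable for some positive nonincreasing schedule. Theorem 1(b) gives $\alpha_t=O(t^{-a})$, so $\tau=O(T^{1-a})$. Theorem 1(a) then forces $a\le\gamma(1-a)$, that is, $a\le\theta^*$. Every exponent below an attainable one is attainable, so this also excludes $a\ge1$. Finally, $\chi(\theta^*)=\theta^*$. ∎

### B.3 Proof of Theorem 4

We use the notation of Appendix B.1. In (19), replace $w_t$ by $x_t$ and use $C\zeta Q\le Q$. Since $\tau_t\le(1+h)\tau_s$, this gives

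$$
\tfrac12\|x_t\|_{H_{s-1}}^2+\tau_tf_t\le(1+C\zeta h)\Big(\tfrac12\|x_s\|_{H_{s-1}}^2+\tau_sf_s\Big)+C\tau_s\varepsilon_s.
$$

For AMSGrad, the matrices are diagonal and nondecreasing, so

$$
H_{t-1}\preceq\frac{\det H_{t-1}}{\det H_{s-1}}\,H_{s-1}.
$$

Thus the potential $\frac12\|x_s\|_{H_{s-1}}^2+\tau_sf_s$ satisfies (21) with $b=0$, up to this ratio of determinants. The product of the ratios over all intervals is at most $\kappa^d$. The same summation proves the upper bound.

For the lower bound, take $\theta=1/2$ and fix $u$ in Theorem 1(a) so that $\gamma+Cu<1$. For some $c'>0$ and all large $T$, we obtain error at least $T^{-1/2+c'}$ in dimension $O(\ln T)$. A bound $e^{o(d)}\tilde O(T^{-1/2})$ would give $T^{-1/2+o(1)}$ on these instances, a contradiction. ∎
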